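\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}
\newtheorem*{namedinner}{\namedtext}
\newenvironment{named}[1]{\def\namedtext{#1}\namedinner}{\endnamedinner}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pth}{\mathrm{path}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\CutTree}{\textsc{CutTree}}
\newcommand{\OneSource}{\textsc{OneSource}}

\title{Gomory--Hu Trees of Planar Networks\\ in $\Ot(D)$ Rounds in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the CONGEST model, one minimum $st$-cut of an undirected planar network of hop diameter $D$ was
recently computed in $\Ot(D)$ rounds, under a hypothesis on distance labels~\cite{S26}. We compute
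the minimum cuts of \emph{all} pairs within the same bound, without the hypothesis. For an undirected
planar network with integer capacities of polynomial size, our algorithm finds an exact Gomory--Hu
tree in $\Ot(D)$ rounds with high probability. It also gives every vertex a label of $O(\log^3n)$
bits, and any two labels determine the maximum flow value between their vertices. The round bound is
optimal up to polylogarithmic factors. We know of no earlier bound below the $O(n)$ rounds needed to
collect the network at one vertex. The algorithm uses the unbounded local computation that the model
allows. In the dual, it gives a minimum cycle basis in implicit form. The restriction to undirected
networks is necessary: on a family of directed planar networks, the maximum flow values from a single
source already need $\Omega(D^2/\log^2n)$ rounds.
\end{abstract}

\section{Introduction}

\subsection{All-pairs minimum cuts in planar networks}

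In the CONGEST model, the $n$ vertices of a graph are processors that start out knowing only their own
edges. In one round, $O(\log n)$ bits can cross each edge in each direction, and only rounds are
counted. A problem whose answer depends on the whole network needs $\Omega(D)$ rounds, where $D$ is
the hop diameter. Work on planar networks since~\cite{GH16a,GH16b} asks which problems can be solved
in $\Ot(D)$ rounds.

Let the edges be undirected and have capacities, and let $\lambda(u,v)$ be the value of a minimum cut
between $u$ and $v$, which is also the maximum flow value. A \emph{Gomory--Hu tree}~\cite{GH61} is a
weighted tree on the vertices with the following property. For all $u,v$, a lightest edge on the tree
path from $u$ to $v$ has weight $\lambda(u,v)$, and its removal splits the vertices into the sides of
a minimum cut between $u$ and $v$. The tree contains the global minimum cut, a minimum $st$-cut for
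every $s$ and $t$, and the $k$-edge-connected components for every $k$.

\subsection{Previous work on planar networks}

The global minimum cut takes $\Ot(D)$ rounds~\cite{GZ22}. One exact maximum $st$-flow takes $\Ot(D^2)$
rounds~\cite{ADPW25}. In~\cite{S26}, one exact minimum $st$-cut of an undirected network and exact
single-source distances are computed in $\Ot(D)$ rounds, given a hypothesis modelled on the labels
of~\cite{LTY26}. The report~\cite{S26b} claims $\Ot(D)$ rounds for one directed maximum $st$-flow. All
of these find a single cut. The classical construction of a Gomory--Hu tree needs $n-1$ cuts, which
is slower than collecting the network.

Sequentially, a Gomory--Hu tree of a planar graph takes near-linear time~\cite{BSW15}. That algorithm
uses exact dual distances between all boundary vertices of a piece, and the known distributed
algorithms need $\Ot(D^2)$ rounds for such tables~\cite{LP19,ADPW25}. For general graphs, the tree has
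been reduced to few maximum flows~\cite{AKL22,GKYY25}, most recently to polylogarithmically many,
deterministically and with a parallel implementation~\cite{DGH26}. These reductions are not stated for
CONGEST, and a flow algorithm for the network does not suffice to run them. They solve flow problems
in many contractions of the input at once. A contracted set can be most of the network, and it can
occur in polynomially many of these problems.

\subsection{Results}

Table~\ref{tab:results} lists the results. The main one is the Gomory--Hu Theorem of
Section~\ref{sec:tree}. The Directed Lower Bound of Section~\ref{sec:lower} shows that it has no
directed analogue, even for one source.

\begin{table}[h]\centering\small
\begin{tabular}{p{0.47\textwidth}lp{0.27\textwidth}}
\toprule
Problem in planar networks & Rounds & Previous\\
\midrule
Gomory--Hu tree and labels for all maximum flow values, undirected & $\Ot(D)$ &
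$O(n)$; $\Ot(D)$ for one pair, given a hypothesis~\cite{S26}\\
Minimum cycle basis, in implicit form & $\Ot(D)$ & $O(n)$\\
Maximum flow values from one source, directed, on a family with $D=\Theta(n^{1/3})$ &
$\Omega(D^2/\log^2n)$ & $\Omega(D)$\\
\bottomrule
\end{tabular}
\caption{Results. Weights are integers of polynomial size. The upper bounds hold with high probability
and use unbounded local computation.}\label{tab:results}
\end{table}

\subsection{How the algorithms fit together}

Our principle is that every subproblem lives on a connected set of actual vertices and sees the rest
of the network as only \emph{two} contracted vertices. Subproblems on disjoint sets can then share one
cut computation on the network.

\paragraph{\CutTree{}} (Section~\ref{sec:tree}) finds the tree by random splitting, as
in~\cite{LP21,AKL22}. A part of a partial tree can have many neighbouring subtrees. We contract only
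the one towards the root and at most one large child, and we leave the others uncontracted. Every
vertex then belongs to $O(\log n)$ subproblems. A lemma on nested minimum cuts shows that each
subproblem is connected.

\paragraph{\OneSource{}} (Section~\ref{sec:source}) computes the minimum cut values from one vertex.
It adapts the guide-tree recursion of~\cite{AKL22}, including its use of a terminal of largest
connectivity. Our recursion runs on a linear order and keeps the principle above at every level.

\paragraph{Guide orders} (Section~\ref{sec:guide}) replace the Steiner tree packings of~\cite{AKL22}.
We cut the dual into clusters of small diameter by~\cite{KPR93}. The cut edges form a primal subgraph
that connects all well-connected pairs and has $O(1)$ expected edges in each small cut. Dual girth is
used in a related way for thin trees in~\cite{OS11}.

\paragraph{Two tools} (Section~\ref{sec:tools}) are used throughout: minimum cuts with prices on the
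vertices, and exact distances. We prove both, so that the main theorem needs no hypothesis. The second
is known under the hypothesis of~\cite{S26}. The proofs combine three known ideas: replacing a piece by
a planar graph with the same approximate distance labels~\cite{LTY26}, pushing flow to the boundary of
a piece~\cite{BKMNW17}, and boosting approximate solutions to exact ones~\cite{RHMGZ23,S26}.

\subsection{Verification and status}

All proofs are on paper; nothing has been machine-checked or tested numerically. The cited tools are
stated in Section~\ref{sec:cited}. The exponent of the logarithm in our round bound is a large absolute
constant, which depends on the constant of~\cite{KPR93}. Section~\ref{sec:tools} uses exhaustive
search, so we claim no polynomial bound on local computation.

\section{Preliminaries}

\subsection{Model and cuts}

The network $G=(V,E)$ is simple, connected and planar, with $n\ge2$. Vertices have distinct positive
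identifiers of $O(\log n)$ bits and private random bits. Capacities $c$ are integers in
$\{0,\dots,n^{O(1)}\}$. The notation $\Ot(\cdot)$ hides factors polylogarithmic in $n$. \emph{With high
probability} means with probability $1-n^{-C}$ for any fixed $C$. Logarithms are to base $2$.

For $X\subseteq V$, $c(X)$ is the capacity of the edges with exactly one end in $X$. An
\emph{$(A,B)$-cut} is a set that contains $A$ and is disjoint from $B$. We use the inequalities
\[
 c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y),\qquad c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y).
\]
An edge has two \emph{darts}, one for each direction, and $G^*$ is the dual of $G$.

\subsection{Cited tools}\label{sec:cited}

\begin{enumerate}[(T1)]
\item \emph{Embedding}~\cite{GH16a}. In $\Ot(D)$ rounds, every vertex learns the cyclic order of its
edges in one planar embedding.
\item \emph{Aggregation}~\cite{GH16b,GH21,GZ22}. Given disjoint connected vertex sets, every set can
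compute a sum or a minimum of values held by its vertices, all at once, in $\Ot(D)$ rounds. The same
bound holds for the components and a rooted spanning forest of a subgraph, and for subtree and ancestor
sums in the forest. Hence it holds for preorder numbers, and for choosing a random vertex in every set.
\item \emph{Labels}~\cite{T04}. In a planar digraph with $\nu$ vertices and lengths in $\{0,\dots,M\}$,
the vertices have labels of $\mathrm{poly}(1/\eps,\log(\nu M))$ bits from which a fixed decoder computes,
for any $u,v$, a value between $\dist(u,v)$ and $(1+\eps)\dist(u,v)$.
\item \emph{Chopping}~\cite{KPR93}. To \emph{chop} an unweighted graph with width $w$, choose a root in
every component and a residue $o$ modulo $w$. Then delete all edges between breadth-first levels $i$ and
$i+1$ with $i\equiv o$. There is a constant $\kappa_0\ge1$ such that, after any three successive chops
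of a planar graph, two vertices of one component have distance at most $\kappa_0w$ in the original graph.
\item \emph{The face-disjoint graph}~\cite{ADPW25}. There is an embedded planar network $\hat G$ with
$O(n)$ nodes and hop diameter $O(D)$ that $G$ simulates with constant overhead. Its nodes are the corners
of $G$ and one centre per vertex. Its \emph{face edges} join the corners of each face into a cycle. For
every edge of $G$, one \emph{crossing edge} joins corners of its two faces. The remaining edges end at
centres. As observed in~\cite{S26}, length $0$ on face edges and a large length at centres make the
distances between corners equal to dual distances.
\end{enumerate}

\subsection{Essential sets}\label{sec:essential}

Replace $c(e)$ by $n^2Rc(e)+\xi(e)$, where $R$ is a large power of $n$ and the $\xi(e)$ are independent
and uniform in $\{1,\dots,R\}$. A minimum cut for the new capacities is minimum for the old ones, and its
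old value is obtained by dividing by $n^2R$ and rounding down. By the isolation lemma~\cite{MVV87} and a
union bound, with high probability every pair of vertices has a \emph{unique} minimum cut. In
Sections~\ref{sec:guide} to~\ref{sec:tree} we assume this and write $c$ for the new, positive capacities.

Fix a Gomory--Hu tree $\mathcal T$. An \emph{essential set} is one of the two sides of an edge of
$\mathcal T$. Every minimum $(u,v)$-cut is an essential set, and every essential set is the minimum cut
between the ends of its tree edge.

\begin{named}{Connectivity Lemma}
Every essential set induces a connected subgraph of $G$. If $Z\subsetneq X$ are essential sets, then so
does $X\setminus Z$.
\end{named}

\begin{proof}
If a minimum $(u,v)$-cut were disconnected, its component containing $u$ would be a cheaper one.

Let $zm$ be the tree edge of $Z$ and $m'y$ that of $X$, with $z\in Z$ and $y\notin X$. These edges are
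distinct, so $m,m'\in X\setminus Z$. Suppose that $X\setminus Z$ splits into nonempty sets $M_1\ni m$ and
$M_2$ with no edge between them. Let $\alpha_i$ be the capacity between $M_i$ and $Z$, and $\beta_i$ that
between $M_i$ and $V\setminus X$. Then $c(Z)\ge\alpha_1+\alpha_2$ and $c(X)\ge\beta_1+\beta_2$.

Let $m'\in M_1$. Then $Z\cup M_2$ is another $(z,m)$-cut, so $\beta_2>\alpha_2$ by uniqueness. Also
$X\setminus M_2$ is another $(m',y)$-cut, so $\alpha_2>\beta_2$, a contradiction.

Let $m'\in M_2$. Then $M_1$ separates $m$ from $z$, so $\alpha_1+\beta_1>c(Z)$ and $\beta_1>\alpha_2$. Also
$M_2$ separates $m'$ from $y$, so $\alpha_2+\beta_2>c(X)$ and $\alpha_2>\beta_1$, again a contradiction.
\end{proof}

\section{Cuts with prices, and distances}\label{sec:tools}

A \emph{priced network} is a digraph with nonnegative arc capacities and two nonnegative \emph{prices}
$a(v),b(v)$ at every vertex. The cost of a vertex set is
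\[
 \cost(X)=\sum_{(u,v):\,u\in X,\ v\notin X}c(u,v)+\sum_{v\notin X}a(v)+\sum_{v\in X}b(v),
\]
and $\opt$ is the least cost. In a digraph with nonnegative lengths and nonnegative \emph{offsets}
$\varphi$, let $\delta(v):=\min_u(\varphi(u)+\dist(u,v))$. In both lemmas below, every edge of the
embedded planar network $G$ carries two arcs, and all weights are integers of polynomial size.

\begin{named}{Priced Cut Lemma}
A set of least cost can be found in $\Ot(D)$ rounds.
\end{named}

\begin{named}{Distance Lemma}
Every vertex $v$ can learn $\delta(v)$ in $\Ot(D)$ rounds.
\end{named}

\subsection{Pieces}

Let $T$ be a breadth-first tree. The \emph{tour} lists all darts, starting at the root. A dart of $T$ is
followed by the successor of its reverse in the cyclic order at its head. Any other dart is followed by
its own successor at its tail. So the tour walks around $T$, and subtree sums give every dart its position
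in $O(D)$ rounds. A non-tree edge is a \emph{chord} between two positions. Contracting $T$ turns the chords
into loops of a plane graph, so no two chords interleave.

A set of positions is \emph{closed} if no chord has exactly one end in it. A \emph{piece} is a closed
interval or a \emph{frame}. A frame is a pair of intervals $I<J$ with closed union, in which $\max I$ and
$\min J$ form a chord. Single tree darts and single chords are leaves. Starting from the whole tour, we
split every other piece as follows, omitting empty children.
\begin{itemize}
\item \emph{A closed interval $I$} has a middle gap. If no chord spans it, the children are the two
halves. Otherwise let $(x,y)$ be the innermost chord that spans it. The children are the frame
$([\min I,x],[y,\max I])$ and the two parts into which the gap cuts the interval strictly between $x$
and $y$.
\item \emph{A frame $(I,J)$} with $s$ positions has nested chords $(x_1,y_1),\dots,(x_t,y_t)$ from $I$ to
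$J$, outermost first. Let $i$ be least such that $[\min I,x_i]\cup[y_i,\max J]$ has more than $s/2$
positions. The children are the frame that ends with chord $i-1$, the two closed intervals between that
frame and chord $i$, the chord $i$ itself, and the frame inside chord $i$.
\end{itemize}
Below a closed interval with $s$ positions, all closed intervals have at most $\lceil s/2\rceil$ positions.
A frame that is a child of a frame is a leaf or has at most half its size. So the height is
$L=O(\log^2n)$. We add single children so that all leaves have depth $L$.

The \emph{carrier} of a piece consists of the tree edges with a dart in it and, for a frame, its innermost
chord. It is connected, has diameter $O(D)$, and contains the tails of all darts of the piece. An edge lies
in at most two carriers of one depth. The \emph{leader} of a piece is the tail of its first dart. A split
needs $O(1)$ minima over the carrier, so all pieces are found in $\Ot(D)$ rounds. By pipelining, all leaders
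of one depth can exchange $\Ot(D)$ bits with the leaders of their at most five children in $\Ot(D)$ rounds.

An interval $I$ defines a walk in $T$. Let $\pth(I)$ be the simple tree path from its start to its end. The
graph $G_P$ of a piece $P$ has, for each interval of $P$, one copy of every vertex on its walk. Its edges are
the chords of $P$ and the tree edges whose downward dart is in $P$. The prices of $v$ go with the first dart
that leaves $v$, and every copy of $v$ has the offset of $v$. The \emph{terminals} of $G_P$ are the copies on
$\pth(I)$, followed for a frame by those on $\pth(J)$. There are $O(D)$ of them. For the whole tour we get
$G$, and we declare that it has no terminals.

A \emph{disc network} is drawn in a disc with its terminals on the boundary, in their order. Three
\emph{gluing operations} produce disc networks from disc networks:
\begin{enumerate}[(G1)]
\item take a disjoint union, inserting one list of terminals as a block into the other;
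\item identify two consecutive terminals, adding their prices and keeping the smaller offset;
\item turn a terminal into an ordinary vertex.
\end{enumerate}

\begin{named}{Gluing Lemma}
The graph $G_P$ arises from the graphs of the children of $P$ by gluing operations that are determined by
their intervals and terminal lists. In particular, $G_P$ is a disc network.
\end{named}

\begin{proof}
The children do not interleave, so (G1) arranges their paths in tour order. Consider consecutive intervals
$I',I''$ that are to be merged. Then $\pth(I')$ ends at the vertex $u$ where $\pth(I'')$ begins. Identify
these two terminals. While the next terminals on the two paths are copies of one vertex, apply (G3) to the
last identified terminal and identify the next two. The remaining list is $\pth(I'\cup I'')$.

Suppose that both walks visit $v\ne u$. The tour is at $u$ between two visits to $v$, so $u$ lies in the
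subtree of a child of $v$. The tour enters this subtree once, during $I'$, and leaves it once, during $I''$.
So both paths contain the tree path from $v$ to $u$, and the two copies of $v$ have been identified. The
graphs of the leaves have two vertices and are disc networks.
\end{proof}

\subsection{Signatures}

For a priced network $N$ with terminal set $K$, let $F_N(S):=\min\{\cost(X):X\cap K=S\}$.

\begin{named}{Signature Lemma}
Let $0<\eps\le1$. A disc network with $k$ terminals, $\nu$ vertices and integer weights of total $M$ has a
\emph{signature} of $(k+1)\,\mathrm{poly}(1/\eps,\log(\nu M+2))$ bits that determines $k$, $\nu$ and $M$.
If $N$ and $N'$ have the same signature, then:
\begin{enumerate}[(a)]
\item for priced networks, $F_N\le(1+\eps)F_{N'}$;
\item for networks with lengths and offsets, $\dist_N\le(1+\eps)\dist_{N'}$ and $\delta_N=\delta_{N'}$ on
the terminals.
\end{enumerate}
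\end{named}

\begin{proof}
For (b), record $\delta$ and the label from (T3) at every terminal. For (a), we first remove the prices of
the ordinary vertices.

At every vertex, move $\min(a,b)$ into an additive constant, and repeat this after each step below. Call an
ordinary vertex a \emph{source} if $a>0$ and a \emph{sink} if $b>0$. For a directed path from $u$ to $v$ and
any set $X$,
\[
 [u\notin X]+\#\{\text{path arcs leaving }X\}=[v\notin X]+\#\{\text{path arcs entering }X\}.
\]
So if we reverse one unit of capacity along the path and move one unit of $a$ from $u$ to $v$, no cost
changes. The same holds if we move one unit of $b$ from $v$ to $u$ instead. Apply the first step while a
source reaches a terminal or a sink along arcs of positive capacity. Apply the second while a terminal
reaches a sink. Each step lowers the total price of the ordinary vertices, so the process ends.

Now let $A$ be the set reachable from the sources, and $B$ the set that reaches the sinks. They are disjoint
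and contain no terminal. Replacing $X$ by $(X\cup A)\setminus B$ adds no leaving arc of positive capacity,
and the new set pays no price at an ordinary vertex. Hence $F_N(S)$ is a sum of three nonnegative terms: a
constant, the prices paid at the terminals, and $F_0(S)$, the function of the final digraph without prices.
The signature records the first two terms exactly.

For $k\le1$ we have $F_0=0$. Otherwise merge parallel arcs, and add arcs of capacity $0$ so that the drawing
is connected and every edge has both arcs. Join a new vertex outside the disc to the terminals
$t_1,\dots,t_k$ by edges of unbounded capacity. Let $g_0,\dots,g_k=g_0$ be the faces around it. By the
max-flow min-cut theorem, $F_0(S)$ is the largest net flow from the new vertex into $S$ in a feasible
circulation. The circulations of a connected plane graph are the differences of potentials $\psi$ on the
faces. Feasibility means $\psi(\mathrm{left}\,d)-\psi(\mathrm{right}\,d)\le c(d)$ for every old dart $d$.
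These constraints define a planar dual digraph with lengths $c$. Values on $g_1,\dots,g_k$ extend to a
feasible $\psi$ exactly if they respect the distances of this digraph. So, with a fixed orientation of the disc,
\[
 F_0(S)=\max\Bigl\{\sum_{t_i\in S}\bigl(\psi(g_i)-\psi(g_{i-1})\bigr):\
 \psi(g_j)-\psi(g_i)\le\dist(g_i,g_j)\text{ for all }i,j\Bigr\}.
\]
This is monotone and positively homogeneous in the distances. The labels of $g_1,\dots,g_k$ from (T3)
therefore determine $F_0$ within a factor $1+\eps$, and we add them to the signature.
\end{proof}

\subsection{The algorithms}

Let $\eps:=1/(4L)$, so that $(1+\eps)^{2L}<2$. The \emph{representative} of a signature is the first disc
network with that signature in a fixed enumeration. In the \emph{upward pass}, the leader of each piece $P$
builds a network $N_P$. For a leaf, $N_P=G_P$. Otherwise every child $Q$ sends its terminal list and the
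signature of $N_Q$. The leader finds their representatives $N'_Q$ and glues them as in the Gluing Lemma.
The result $N_P$ is a disc network, so it has a signature again. It has $O(n)$ vertices, and signatures have
$\Ot(D)$ bits as long as the weights have polylogarithmically many bits.

Costs and distances in a glued network are minima of sums of those in its parts. So on the terminals of the
children, the costs, distances and values $\delta$ of $N_P$ are within a factor $(1+\eps)^L$ of those of $G_P$.

\begin{proof}[Proof of the Priced Cut Lemma]
Let $\theta$ be the least cost in the network of the root.

\emph{A set of cost at most $2\,\opt$.} The root picks a set of cost $\theta$ and tells each child the sides
of its terminals. The child extends them optimally in $N_Q$, and so on downwards. Each level loses a factor
$1+\eps$. At the leaves we obtain a subset of $V$ of cost at most $(1+\eps)^L\theta\le2\,\opt$.

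\emph{Halving the optimum.} For arc values $0\le f\le c$ with net outflows $\mathrm{out}(v)$, let
\[
 \ell_f(X):=\sum_{v\notin X}a(v)+\sum_{v\in X}\bigl(b(v)+\mathrm{out}(v)\bigr).
\]
Then $\cost(X)-\ell_f(X)$ is the residual capacity leaving $X$, which is nonnegative. By the max-flow min-cut
theorem, some $f$ has $\min\ell_f=\min\cost$, and it is integral for integral data. This also holds for
negative prices, since we may add a constant to both prices of a vertex.

Going down, each piece $P$ receives a function $m_P\le F_{N_P}$ of the form ``constant plus a sum over $S$''.
The root receives the constant $\theta$. The leader applies the last paragraph to $\cost(X)-m_P(X\cap K)$,
which is nonnegative. It obtains $f$ on $N_P$ with $\ell_f(X)\ge m_P(X\cap K)$ for all $X$. For a child $Q$,
let $m'_Q(S)$ be the least value of the part of $\ell_f$ that belongs to $N'_Q$, over all sets with terminal
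set $S$. This function has the required form, and $m'_Q\le F_{N'_Q}$. For every choice of sides consistent
with the gluing, $\sum_Qm'_Q\ge m_P$. The child receives $m_Q:=m'_Q/(1+\eps)\le F_{N_Q}$.

The values found at the leaves define $f$ on $G$, and by induction $\ell_f(X)\ge\theta/(1+\eps)^L\ge\opt/2$
for all $X$. Replace the capacities by the residual ones and $b$ by $b+\mathrm{out}$. At every vertex,
subtract the smaller price from both prices. This lowers all costs by the same constant
$\min\ell_f\ge\opt/2$, and all weights are nonnegative again.

\emph{Exactness.} After $O(\log n)$ halvings, each with a new upward pass, the optimum is below $1$. A set of
at most twice this cost has original cost below $\opt+1$, so it is optimal by integrality. Every halving
multiplies the common denominator by $(4L+1)^L$, and we clear denominators before taking signatures. So all
numbers have polylogarithmically many bits, and every pass takes $\Ot(D)$ rounds.
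\end{proof}

\begin{proof}[Proof of the Distance Lemma]
Call nonnegative values $\pi$ on the terminals of a network \emph{feasible} if $\pi(t)\le\delta(t)$ and
$\pi(t')-\pi(t)\le\dist(t,t')$ in that network. A piece that receives feasible values extends them to $N_P$ by
$\pi(v):=\min\{\delta(v),\min_t(\pi(t)+\dist(t,v))\}$. It passes $\pi/(1+\eps)$ to its children, which is
feasible for them by the Signature Lemma. The root needs no values.

By induction, the values that a piece of depth $j$ computes on the terminals of its children are at least
$(1+\eps)^{-L-j}\delta_G$. At the leaves, all copies of a vertex have the same value. So we obtain $\pi$ on $V$
with $\pi\ge\delta_G/2$ and $\pi\le\varphi$, and $\pi(v)-\pi(u)$ is at most the length of every arc $(u,v)$.
Subtract $\pi(v)-\pi(u)$ from this length and $\pi$ from the offsets. All weights stay nonnegative, and
$\delta_G$ drops by $\pi$, hence at least by half. After $O(\log n)$ repetitions, the sum of the $\pi$ is within
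less than $1$ of the original $\delta_G$ from below, and we round up. Bit lengths are bounded as before.
\end{proof}

\section{Guide orders from the dual}\label{sec:guide}

\begin{named}{Guide Lemma}
There is an integer constant $\kappa$ with the following property. For a given integer $\tau\ge1$, a random set
$F\subseteq E$ can be computed in $\Ot(D)$ rounds such that:
\begin{enumerate}[(a)]
\item any two vertices with $\lambda(u,v)\ge\tau$ are connected in $(V,F)$;
\item $\Pr[e\in F]\le\kappa\,c(e)/\tau$ for every edge $e$.
\end{enumerate}
\end{named}

\begin{proof}
Let $w:=\lfloor\tau/(4\kappa_0)\rfloor$ and $\kappa:=\lceil24\kappa_0\rceil$. If $w=0$, take $F=E$. Otherwise
subdivide every dual edge $e^*$ into $c(e)$ unit edges, and chop three times with width $w$ and independent
uniform residues. In components that contain a face, take a face as the root. Let $F$ consist of the edges $e$
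with $c(e)>w$ and those for which a part of $e^*$ was deleted. Then
$\Pr[e\in F]\le3c(e)/w\le\kappa c(e)/\tau$.

For (a), suppose that a set $X$ separates $u$ from $v$ and that no edge of $F$ leaves $X$. The duals of the
edges leaving $X$ form a subgraph $C$ of $G^*$ in which all degrees are even. Each edge of $C$ lies inside a
final component of the chopping. Fix a face in every such component, and shortest dual paths from it to the
other faces of the component. Every edge of $C$ and the two paths to its ends form a closed walk of length at
most $2\kappa_0w+w<\tau$. Since the degrees are even, the sum of these walks modulo $2$ is $C$.

Fix a path from $u$ to $v$ in $G$. It crosses $C$ an odd number of times, so it crosses one of the closed walks
an odd number of times. The edges that this walk uses an odd number of times are dual to a cut of $G$. That cut
separates $u$ from $v$ and has capacity less than $\tau$. So $\lambda(u,v)<\tau$.

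The subdivision is only conceptual. The remains of a partly deleted edge do not affect distances between faces,
and the distances of its two faces determine whether an edge is hit by a chop. So one chop needs the components
of the remaining dual and the distances from their roots. Both are computed on $\hat G$, by (T2), (T5) and the
Distance Lemma. Deleted edges get a large length, and all nodes except one corner of each root get a large offset.
\end{proof}

Take a rooted spanning forest of $(V,F)$, and let the \emph{position} of a vertex be its preorder number in its
tree. If $t$ edges of $F$ leave a set $X$, then a walk around any tree changes sides at most $2t$ times. So the
sequence of its vertices in order of position changes sides at most $2t$ times.

\section{Minimum cuts from one source}\label{sec:source}

\subsection{Local graphs}

A \emph{local graph} $H$ is given by a connected set $W\subseteq V$, its \emph{region}, and a partition of
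$V\setminus W$ into two possibly empty sets, its \emph{poles}. A \emph{cut of $H$} is a subset of $V$ that splits
neither pole, and $\lambda_H$ refers to these cuts. So $H$ is $G$ with each pole contracted. Every vertex of $W$
knows which of its edges stay in $W$, its capacity to each pole, and the capacity between the poles. A cut of $H$
is stored at the vertices of $W$, with one bit per pole. A \emph{batch} is a family of local graphs with disjoint
regions.

\begin{named}{Batch Lemma}
Each of the following takes $\Ot(D)$ rounds for all local graphs $H$ of a batch at once.
\begin{enumerate}[(a)]
\item \emph{Cutting.} Given disjoint cuts $A,B$ of $H$, find a minimum $(A,B)$-cut of $H$ and its value.
\item \emph{Narrowing.} Given disjoint cuts $\sigma',\rho'$ of $H$ that together contain both poles, build a local
graph for every component $C$ of $G-(\sigma'\cup\rho')$. It has the region $C$ and poles $\sigma_C\supseteq\sigma'$,
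$\rho_C\supseteq\rho'$. If $X$ is the minimum $(v,r)$-cut of $G$ for some $v\in C$ and $r\in\rho'$, and $X$ is a
$(\sigma',\rho')$-cut, then $X$ is a $(\sigma_C,\rho_C)$-cut.
\item \emph{Isolating.} Given $R\subseteq W$ and a disjoint nonempty set $B$ that contains both poles, find disjoint
connected sets $Y_v\subseteq W$ for $v\in R$, and their values, where $Y_v$ is a minimum
$(v,B\cup(R\setminus\{v\}))$-cut.
\end{enumerate}
\end{named}

\begin{proof}
(a) Fix the sides of the two poles, in one of four ways. Edges to the poles become prices, and large prices force
the vertices of $A$ and $B$ to their sides. Edges that are not inside a region get capacity $0$. The cost is then
a sum of independent terms, one per region, so one use of the Priced Cut Lemma minimizes all of them. Each region
adds up its four values by (T2) and keeps the best one that is consistent with $A$ and $B$.

(b) Find a minimum $(\sigma',\rho')$-cut $M$, and set $\sigma_C:=M\setminus C$ and $\rho_C:=V\setminus(M\cup C)$.
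The capacity between these poles is $c(M)$ minus the capacity of the edges of that cut with an end in $C$. On
$(\sigma',\rho')$-cuts, $c$ is a constant plus one term per component. So $(X\cap C)\cup(M\setminus C)$ is a
$(v,r)$-cut that costs no more than $X$. By uniqueness it equals $X$.

(c) This is the isolating cuts procedure of~\cite{LP20,AKT21}. Give every $v\in R$ its identifier as a code, and
give $B$ the code $0$. For every bit, find a minimum cut between the two groups. By submodularity, the minimal
minimum $(v,B\cup(R\setminus\{v\}))$-cut lies on the side of $v$ in each of these cuts, and it is connected. So it
lies in the component of $v$ in the intersection of these sides. These components are disjoint subsets of
$W\setminus B$. Apply (a) to them, with everything else on the side of $B$, and keep the component of $v$ in each
result.
\end{proof}

\subsection{Sampling}

Let $r$ be a vertex of $W$ or a nonempty pole, and let $A\subseteq W\setminus\{r\}$. For $v\in A$, let $X_v$ be the
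minimal minimum $(v,r)$-cut of $H$. If $v'\in X_v$, then $X_{v'}\subseteq X_v$ by submodularity. If $v'\notin X_v$
and $v\notin X_{v'}$, then the two sets are disjoint, by the second inequality for $c$. So the sets $X_v$ that
contain a given nonempty pole are nested.

A \emph{sampling step}, as in~\cite{LP21}, draws $j$ uniformly from $\{0,\dots,\lceil\log n\rceil\}$ and puts every
vertex of $A$ into $R$ with probability $2^{-j}$. It then isolates $R$, where $B$ consists of $r$ and the poles. A
vertex $v$ is \emph{caught} if $X_v\subseteq W$ and $X_v\cap R=\{v\}$. In that case $c(Y_v)=\lambda_H(v,r)$, and so
$Y_v\supseteq X_v$.

\begin{named}{Sampling Lemma}
Let $A_0\subseteq A$ consist of vertices with $X_v\subseteq W$. The sets $X_v$ of the caught vertices of $A_0$ cover
$\Omega(|A_0|/\log n)$ vertices of $A$ in expectation.
\end{named}

\begin{proof}
Let $s=|X_v\cap A|$. For the $j$ with $s\le2^j<2s$, the vertex $v$ is caught with probability at least $1/(2es)$, and
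then it covers $s$ vertices. The sets of caught vertices are disjoint. Sum over $v\in A_0$.
\end{proof}

\begin{named}{Heaviest Terminal Lemma}
Given a batch, and in each local graph a nonempty pole $\rho$ and a nonempty set $A\subseteq W$, a vertex of $A$ that
maximizes $\lambda_H(\cdot,\rho)$ and its value can be found in $\Ot(D)$ rounds with high probability.
\end{named}

\begin{proof}
Repeat the following until $A$ is empty. Choose $s\in A$ uniformly and find a minimum $(s,\rho)$-cut $Y$. Independently,
do a sampling step with $r=\rho$. Delete from $A$ the vertices of $Y$ and of every $Y_v$ with $c(Y_v)\le c(Y)$. Every
deleted vertex has value at most $\lambda_H(s,\rho)$, so the best $s$ ever chosen is a maximizer.

Suppose that $X_v\not\subseteq W$ for at least half of the vertices of $A$. These sets contain the other pole and are
nested. With probability at least $1/4$, $s$ is in the upper half of this chain, and then $Y\supseteq X_s$ contains a
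quarter of $A$. In the other case, with probability at least $1/4$, at least $|A|/4$ vertices have both
$X_v\subseteq W$ and $\lambda_H(v,\rho)\le c(Y)$. Apply the Sampling Lemma to them. In both cases an
$\Omega(1/\log n)$ fraction of $A$ is deleted in expectation, so $O(\log^2n)$ repetitions suffice with high probability.
\end{proof}

\subsection{The recursion}

\begin{named}{Single Source Lemma}
Let a batch be given, and in each of its local graphs $H_0$ a subset $U$ of the region and a vertex $r\in U$. Suppose
that for every $v\in U\setminus\{r\}$ the minimum $(v,r)$-cut $X_v$ of $G$ is a cut of $H_0$. With high probability,
\OneSource{} tells every such $v$ the value $\lambda(v,r)$ in $\Ot(D)$ rounds.
\end{named}

Every $v$ will record upper bounds on $\lambda(v,r)$ and output the least. For every power of two $\tau$ up to the total
capacity, \OneSource{} makes $O(\log n)$ independent \emph{runs}. A run starts by computing positions from the Guide
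Lemma for $\tau$.

\paragraph{Tasks.} A \emph{task} consists of:
\begin{itemize}
\item a local graph $H$ with poles $\sigma$ and $\rho$, where $r\in\rho$;
\item a dyadic interval $J$ and a set of \emph{terminals} in the region, with distinct positions in $J$;
\item a \emph{type} $(\alpha,\beta)\in\{0,1\}^2$ and an integer \emph{budget} $k\ge0$.
\end{itemize}
Let $v$ be a terminal. Write down $\alpha$, then the bits $[u\in X_v]$ for all terminals $u$ in order of position, and
then $\beta$. This is the \emph{word} of $v$. The task \emph{serves} $v$ if $X_v$ is a $(\sigma,\rho)$-cut and the word
of $v$ has at most $k$ changes between consecutive bits. Tasks without terminals are discarded.

For the first tasks, assign each pole of $H_0$ to $\sigma'$ or to $\rho'$, in all four ways, add $r$ to $\rho'$, and
narrow. The terminals of each resulting local graph are the vertices of $U$ in its region that lie in the tree of $r$.
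The interval is $[0,2^{\lceil\log n\rceil})$, the type is $(0,0)$, and the budget is $k_0:=8\kappa+2$.

\paragraph{Children.} If $|J|=1$, the terminal $v$ records $\lambda_H(v,\rho)$. Otherwise let $U_L$ and $U_R$ be the
terminals in the left and the right half of $J$. Every child has one of these halves as its interval, and it keeps the
terminals of that half that lie in its region.

If $k\ge1$, there are eight \emph{paid} children, one for each half and each type. They keep $H$ and have budget $k-1$.
The \emph{free} children keep the type and the budget. They depend on the type as follows, where ``narrow to
$(\sigma',\rho')$'' creates one child per component.
\begin{description}
\item[Type $(0,0)$.] Let $Y$ be a minimum $(U_L,U_R)$-cut of $H$, with no condition on the poles. For the left half,
narrow to $(\sigma\cap Y,\ \rho\cup(V\setminus Y))$. For the right half, narrow to $(\sigma\setminus Y,\ \rho\cup Y)$.
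\item[Type $(1,0)$.] Let $Y$ be a minimum $(U_L\cup\sigma,\,U_R\cup\rho)$-cut. For the left half, narrow to
$(\sigma,V\setminus Y)$. For the right half, narrow to $(Y,\rho)$.
\item[Type $(0,1)$.] This is type $(1,0)$ with left and right exchanged.
\item[Type $(1,1)$.] Find a terminal $s$ that maximizes $\lambda_H(\cdot,\rho)$. Every terminal records
$\lambda_H(s,\rho)$. The only free child keeps $H$ and takes the half that contains $s$.
\end{description}

\begin{proof}[Proof of the Single Source Lemma]
\emph{Upper bounds.} Since $r\in\rho$, every value recorded by $v$ is at least $\lambda_H(v,\rho)\ge\lambda(v,r)$.

\emph{Invariant.} We show that if a task serves $v$, then $v$ records $\lambda(v,r)$ in it, or a child serves $v$. Write
$X=X_v$. If $|J|=1$, then $v$ records $c(X)$. Otherwise assume $v\in U_L$; the rules are symmetric in left and right.

Suppose that the bits of $U_R$, followed by $\beta$, contain a change. Take the paid left child whose type consists of
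$\alpha$ and the first bit of $U_R$. Its word is a prefix of the old word that omits a change, so it serves $v$.

Otherwise all bits of $U_R$ equal $\beta$. Deleting terminals never increases the number of changes, so the budget
suffices for any free left child that contains $v$. It remains to find such a child for which $X$ is a
$(\sigma,\rho)$-cut.
\begin{itemize}
\item \emph{Type $(0,0)$ or $(1,0)$.} Here $U_R\cap X=\emptyset$. So $X\cup Y$ satisfies the conditions that define $Y$,
and $c(X\cup Y)\ge c(Y)$. Hence $c(X\cap Y)\le c(X)$. The set $X\cap Y$ is a $(v,r)$-cut, so uniqueness gives
$X\subseteq Y$. By part~(b) of the Batch Lemma, the left child that contains $v$ serves it.
\item \emph{Type $(0,1)$.} Here $U_R\subseteq X$, and $Y$ is a minimum $(U_R\cup\sigma,\,U_L\cup\rho)$-cut. So is any set
that satisfies these conditions and costs no more. The set $X\cap Y$ satisfies them, so $c(X\cap Y)\ge c(Y)$ and
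$c(X\cup Y)\le c(X)$. The set $X\cup Y$ is a $(v,r)$-cut, so $Y\subseteq X$. The left half is narrowed to $(Y,\rho)$, and
its child that contains $v$ serves it.
\item \emph{Type $(1,1)$.} Here $U_R\subseteq X$. If $s\in X$, then $\lambda_H(s,\rho)\le c(X)$, so $v$ records
$\lambda(v,r)$. If $s\notin X$, then $s\in U_L$, and the free child serves $v$.
\end{itemize}

\emph{Start.} Let $\tau\le\lambda(v,r)<2\tau$. In a run for this $\tau$, the vertex $v$ lies in the tree of $r$. The
expected number of edges of $F$ that leave $X_v$ is at most $2\kappa$, so with probability at least $1/2$ there are at most
$4\kappa$. Then the word of $v$ has at most $k_0$ changes. One of the four assignments of the poles agrees with $X_v$, so
one of the first tasks serves $v$. With high probability this happens in some run, for every $v$.

\emph{Rounds.} The \emph{history} of a task consists of the first assignment and, for every level, either ``free'' or the
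index of a paid child. The free children of a task have disjoint regions inside its region. So, by induction, all tasks
with one history form a batch, also across different graphs $H_0$. A history has at most $\lceil\log n\rceil$ steps, and at
most $k_0$ of them are paid. Hence there are $O(\log n)^{k_0+1}$ histories. We process them one after the other, each in
$\Ot(D)$ rounds, by the Batch Lemma and the Heaviest Terminal Lemma.
\end{proof}

\section{The Gomory--Hu tree}\label{sec:tree}

\begin{named}{Gomory--Hu Theorem}
Let $G$ be an undirected planar network with hop diameter $D$ and integer capacities in $\{0,\dots,n^{O(1)}\}$. With high
probability, the algorithm \CutTree{}, which uses unbounded local computation, achieves the following in $\Ot(D)$ rounds.
\begin{enumerate}[(a)]
\item Every vertex except a root knows its parent in a Gomory--Hu tree of $G$ and the weight of this edge.
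\item Every vertex has a label of $O(\log^3n)$ bits. The labels of $u$ and $v$ determine $\lambda(u,v)$. They also fix a
minimum $(u,v)$-cut, and with the label of any vertex they determine its side of that cut.
\end{enumerate}
\end{named}

\subsection{Partial trees}

We maintain a laminar family $\mathcal L$ that consists of $V$ and of sides of distinct edges of $\mathcal T$. Initially
$\mathcal L=\{V\}$. The \emph{children} of a member $X$ are the maximal members strictly inside it. Its \emph{cell} $U(X)$
is $X$ without its children. The cells are the components of $\mathcal T$ after the edges found so far are removed. So the
minimum cut between two vertices of $U(X)$ splits neither $V\setminus X$ nor a child of $X$.

The \emph{class} of $X$ is $\lfloor\log|X|\rfloor$. At most one child of $X$ has the class of $X$. Call it $Z(X)$, and let
$Z(X)=\emptyset$ if there is none. Define $W(X):=X\setminus Z(X)$, which contains $U(X)$.

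\begin{named}{Class Lemma}
Each $W(X)$ is connected, and these sets are disjoint for distinct members of one class.
\end{named}

\begin{proof}
If $X=V$, then $W(X)$ is $V$ or an essential set. Otherwise it is an essential set or a difference of nested ones. In all
cases it is connected, by the Connectivity Lemma. If $X'\subsetneq X$ have the same class, then so does the child of $X$
that contains $X'$. Hence $X'\subseteq Z(X)$.
\end{proof}

Let $H(X)$ be the local graph with region $W(X)$ and poles $V\setminus X$ and $Z(X)$. The graphs $H(X)$ of one class form a
batch, and they satisfy the hypothesis of the Single Source Lemma with $U=U(X)$. Every vertex of $W(X)$ stores:
\begin{itemize}
\item the numbers $|X|$, $|Z(X)|$ and $c(X)$;
\item the size of the child of $X$ that contains it, or that it lies in $U(X)$;
\item for each of its edges, whether it leads to $W(X)$, to $Z(X)$ or to $V\setminus X$.
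\end{itemize}
The capacity between the poles is $c(X)$ minus the capacity from $W(X)$ to $V\setminus X$.

\subsection{The algorithm}

\CutTree{} perturbs the capacities as in Section~\ref{sec:essential} and runs $O(\log^2n)$ \emph{phases}. A phase treats the
$O(\log n)$ classes in turn. For every member $X$ that was present at its start and has $|U(X)|\ge2$, it does the following
in $H(X)$.
\begin{enumerate}
\item Choose $r\in U(X)$ uniformly. Compute $\lambda(v,r)$ for all $v\in U(X)\setminus\{r\}$ by \OneSource{}.
\item With probability $1/2$, do a \emph{single split}. Choose $s\in U(X)\setminus\{r\}$ uniformly, find the minimum
$(s,r)$-cut, and add its side inside $X$ to $\mathcal L$. If $X=V$, add the side that contains $s$.
\item Otherwise do a \emph{multiple split}. Run a sampling step with $A=U(X)\setminus\{r\}$, and add every $Y_v$ with
$c(Y_v)=\lambda(v,r)$ to $\mathcal L$.
\end{enumerate}

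\begin{proof}[Proof of the Gomory--Hu Theorem]
There are polylogarithmically many calls to subroutines, so we may analyse a run in which all of them succeed.

\emph{Correctness of a phase.} Every added set is a side of the minimum cut between two vertices of $U(X)$. So it is a side
of a new edge of $\mathcal T$, lies in $X$, and splits no child of $X$. The sets of a multiple split are disjoint and avoid
$r$, so they belong to distinct edges. Hence $\mathcal L$ keeps its form.

\emph{Updating the data.} Let $Y$ be an added set. By the Connectivity Lemma, $Y\cap W(X)$ is connected, so it can compute
$|Y|$. If $Y$ contains a nonempty $Z(X)$, then this set is $Z(Y)$. Otherwise $Y\subseteq W(X)$, and $Z(Y)$ is the old child
of $X$ inside $Y$ that has the class of $Y$, if there is one. The vertices of that child recognize this from its stored size.
The vertices of $W(Y)$ copy their old child sizes.

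If $Y$ has the class of $X$, it becomes the new $Z(X)$. If not, its vertices store $|Y|$ as the size of their child of $X$.
The remaining data need $O(1)$ aggregations and one exchange between neighbours. All of this takes place inside the old
$W(X)$, and the data of other members do not change. So a phase takes $\Ot(D)$ rounds.

\emph{Progress.} Let a cell $U$ have $u\ge2$ vertices. For $r\in U$, let $S_r$ be the set of $v\in U\setminus\{r\}$ whose
minimum $(v,r)$-cut $X_v$ contains at most $u/2$ vertices of $U$. For every pair, $v\in S_r$ or $r\in S_v$. So
$\mathbb E|S_r|\ge(u-1)/2\ge u/4$. Fix $r$ and let $t=|S_r|$. One of two cases holds.
\begin{itemize}
\item At least $t/3$ vertices of $S_r$ have $X_v\subseteq W(X)$. If such a vertex is caught in a multiple split, then
$Y_v=X_v$ is added. By the Sampling Lemma, these sets cover $\Omega(t/\log n)$ vertices of $U$ in expectation. Each covered
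vertex is separated from at least $u/2$ vertices of $U$.
\item At least $t/3$ vertices of $S_r$ have sets $X_v$ that contain the same nonempty pole. These sets are nested. With
probability at least $t/(6u)$, a single split chooses $s$ in the upper half of this chain. Then $t/6\le|X_s\cap U|\le u/2$,
so at least $tu/12$ pairs are separated.
\end{itemize}
In both cases $\Omega(t^2/\log n)$ pairs of $U$ are separated in expectation. By convexity, the average over $r$ is
$\Omega(u^2/\log n)$. So every phase multiplies the expected number of pairs that share a cell by $1-\Omega(1/\log n)$. After
$O(\log^2n)$ phases, all cells are single vertices with high probability.

\emph{The tree.} Let $X\ne V$ be a child of $X^+$, and let $U(X)=\{x\}$. The parent of $x$ is the vertex of $U(X^+)$, and the
weight is $c(X)$. Every region broadcasts the vertex of its cell to its own vertices, and these tell their neighbours.

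If $X^+$ has the class of $X$, then $W(X)\cup W(X^+)=X^+\setminus Z(X)$ is connected. So some edge of $W(X^+)$ that is marked
as leading to $Z(X^+)$ ends in $W(X)$. Any member of this class with such an edge strictly contains $X$, and $X^+$ is the
smallest one. One aggregation over $W(X)$ finds it, or finds that there is none. In the second case $X\subseteq W(X^+)$, and
$X^+$ is the member of least class above that of $X$ whose region contains $x$. This proves~(a).

\emph{The labels.} The minimum cut between $u$ and $v$ is the cheapest member that contains exactly one of them. The members
of one class form disjoint chains under inclusion. If a vertex lies in a member of a chain, then it lies in exactly one region
$W(X)$ of that chain, and it belongs to exactly those members of the chain whose size is at least $|X|$.

Consider the members of a chain with sizes in a given interval. The union of their regions is connected, by the Connectivity
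Lemma, and the stored edge marks identify the edges between these regions. So $O(\log^2n)$ aggregations let every vertex learn,
for every class in which it has a region $W(X)$:
\begin{itemize}
\item a name of the chain, and $|X|$;
\item for each dyadic interval that contains $|X|$, and for its sibling, the value and the size of the cheapest member of the
chain with size in that interval.
\end{itemize}
This is its label. In one class, the members that contain exactly one of $u$ and $v$ form an interval of sizes in a common
chain, or upper segments of at most two chains. Each of these is a union of intervals stored in the two labels. So the labels
give the cheapest such member, with its chain and its size. A third label shows whether its vertex lies in that member.
\end{proof}

\begin{named}{Cycle Basis Corollary}
Let a planar network have positive integer edge lengths of polynomial size. With high probability, a minimum cycle basis can
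be computed in $\Ot(D)$ rounds in implicit form, namely as a tree on the faces whose fundamental cuts are the cycles.
\end{named}

\begin{proof}
By~\cite{HM94}, the fundamental cuts of a Gomory--Hu tree of $G^*$ form a minimum cycle basis of $G$. Run \CutTree{} on
$\hat G$, dropping loops and merging parallel edges. Give crossing edges their lengths as capacities, face edges a capacity
above the total length, and edges at centres capacity $0$. In the resulting tree, the corners of a face form a subtree of
edges heavier than the total length. Paths between corners avoid the centres, since the dual is connected. The tree edges
between corners of different faces therefore form a Gomory--Hu tree of $G^*$.
\end{proof}

\section{Directed networks}\label{sec:lower}

Here arcs have their own capacities, and messages still travel in both directions. The communication bottleneck below is that
of~\cite{PR00,DHK12}, made planar by adding rungs.

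\begin{named}{Directed Lower Bound}
For every $k\ge2$ there is a planar network with $n=\Theta(k^3)$ vertices, hop diameter $D=\Theta(k)$ and a vertex $s$, with
the following property. An algorithm that, for all integer arc capacities up to $k^2+1$, tells every vertex $t$ the maximum
flow value from $s$ to $t$, with overall success probability $2/3$, needs $\Omega(D^2/\log^2n)$ rounds.
\end{named}

\begin{proof}
Call an arc of capacity $k^2+1$ \emph{big}.

\emph{Network.} The first grid has vertices $b_{ij}$ for $1\le i,j\le k+1$, and big arcs from $b_{ij}$ to $b_{i+1,j}$ and to
$b_{i,j+1}$. Let $s=b_{k+1,k+1}$. The second grid has vertices $t_{ij}$ for $0\le i,j\le k$, except $t_{00}$. For $i,j\ge1$ it
has big arcs into $t_{ij}$ from $t_{i-1,j}$ and from $t_{i,j-1}$. For $1\le i\le k$, directed paths of big arcs, the
\emph{wires}, lead from $b_{i,k+1}$ to $t_{i0}$ and from $b_{k+1,i}$ to $t_{0i}$. Their ends have the same cyclic order on both
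grids, so the wires can be drawn in parallel.

Every wire has $\Lambda$ inner vertices, where $\Lambda\in[k^2,2k^2)$ is a power of two. The $p$-th inner vertices form
\emph{column} $p$. Join each column into a path across the wires, and add a complete binary tree whose leaves are the inner
vertices of an outermost wire. These edges have capacity $0$. The network is planar, with $n=\Theta(k^3)$ and $D=\Theta(k)$.

\emph{Input.} Let $x_{ij}$ be uniform random bits for $1\le i,j\le k$. Route $x_{ij}$ units from $b_{ij}$ to $s$ along big arcs.
Give the reverse of every arc of the first grid the flow on that arc as its capacity.

Let $Y$ be a set with $s\notin Y$ that no big arc enters. The capacity entering $Y$ equals the routed flow leaving $Y$, which
is the sum of the $x_{ij}$ with $b_{ij}\in Y$. This is at most $k^2$. So for $i,j\ge1$, a minimum cut from $s$ to $t_{ij}$ has
as its sink side the vertices that reach $t_{ij}$ along big arcs. Its value is the sum of the $x_{i'j'}$ with $i'\le i$ or
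$j'\le j$. Taking differences in $i$ and in $j$ recovers all $x_{ij}$ with $i,j\ge2$.

\emph{Simulation.} Suppose that the algorithm takes $R\le\Lambda$ rounds; otherwise we are done. Bob knows $x$, Alice does not,
and they share the random bits of the algorithm. Let $A_p$ consist of the second grid, the columns above $p$, and the tree nodes
with a leaf in such a column. Alice knows the initial states of $A_0$.

Suppose that she knows the states of $A_p$ after round $p$. The only neighbours of $A_{p+1}$ outside $A_p$ are tree nodes, at
most one per level. Bob sends her their $O(\log n)$ messages to $A_{p+1}$, and she computes the states of $A_{p+1}$ after round
$p+1$. In the end she has the outputs of all $t_{ij}$. So from $O(R\log^2n)$ bits she recovers $(k-1)^2$ random bits with
probability $2/3$. Hence $R=\Omega(k^2/\log^2n)$.
\end{proof}

\section{Open questions}

\begin{itemize}
\item Can the tree be computed in $\Ot(D)$ rounds deterministically, or with polynomial local computation?
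\item Sections~\ref{sec:source} and~\ref{sec:tree} use planarity only through aggregation, the Priced Cut Lemma and the Guide
Lemma. Does the theorem extend to networks of bounded genus, or to networks that exclude a fixed minor?
\item The exponent of the logarithm grows with the budget $k_0$. Is there a recursion on local graphs whose cost is polynomial
in the budget?
\end{itemize}

\end{document}
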